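# Divergence of viscosity approximations for nonexpansive nonself-mappings without weak inwardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, the viscosity approximations of a weakly inward nonexpansive mapping with a fixed point converge strongly. We show that inwardness cannot be omitted, even when the approximations and a fixed point exist. We construct a uniformly convex and uniformly smooth norm on $\ell^2$, arbitrarily close to the Hilbert norm, and a nonexpansive mapping $T$ on its closed unit ball such that $Tx\ne\lambda x$ for $\|x\|=1$ and $\lambda>1$. The mapping has fixed points, and the curve $x_t=(1-t)Tx_t$ stays in a smaller ball. As $t\to0$, however, the curve has no weak limit and no strong cluster point. We also show that in the convergence theorem inwardness is needed only near the fixed points. Consequently, the same boundary condition with $\lambda\ge1$ does imply strong convergence in these spaces.

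## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $T:C\to E$ is nonexpansive, with fixed point set $F(T)$. We write $\Sigma_C$ for the set of contractions of $C$ into itself. For $f\in\Sigma_C$ and $t\in(0,1)$, the equation

$$x_t=tf(x_t)+(1-t)Tx_t \tag{1.1}$$

has at most one solution in $C$. The mapping $T$ is *weakly inward at* $x\in C$ if $Tx$ lies in the closure of $I_C(x)=\{x+\lambda(y-x):y\in C,\ \lambda\ge0\}$. It is *weakly inward* if this holds at every point of $C$.

For self-mappings and constant $f$, strong convergence of $x_t$ as $t\to0$ goes back to Browder [1] and Halpern [6] in Hilbert spaces. Reich [13] and Takahashi and Ueda [15] treated Banach spaces with suitable smoothness, and Moudafi [12] and Xu [18] allowed general $f$. For weakly inward nonself-mappings in Banach spaces, see Xu [17] and Jung and Kim [8], and, for pseudocontractions, Morales and Jung [11] and Morales [10].

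Jung [7, Theorem 3.1] proved that $x_t$ converges strongly if $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, $T$ is weakly inward, (1.1) is solvable, and $F(T)\neq\emptyset$. Solvability is a separate hypothesis here, and [7, Remark 3.2(3)] presents weak inwardness as the means of securing it. In a Hilbert space it has no other role, since a bounded curve with constant $f$ converges whenever it exists (Xu and Yin [19]). For schemes built from a sunny nonexpansive retraction, boundary conditions were removed by Matsushita and Takahashi [9].

It is therefore natural to ask whether inwardness can be deleted from Jung's theorem. The basic test case is $f=0$ on the closed unit ball, with the Leray–Schauder condition

$$Tx\neq\lambda x\qquad(\|x\|=1,\ \lambda>1). \tag{1.2}$$

In a uniformly convex space this condition provides both the curve and a fixed point [2, 5].

In this paper, we show that the answer is negative already in this test case, for norms on $\ell^2$ that are arbitrarily close to the Hilbert norm and have moduli of convexity and smoothness of power type 2 (Theorem 3.3). Even weak convergence fails. The divergence persists for all contractions with sufficiently small values, and for an explicit iteration (Corollary 3.2). We know of no earlier example of this kind on a convex domain.

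In the positive direction, weak inwardness near the fixed points suffices in Jung's theorem (Theorem 3.1). Thus, in his class of spaces, (1.2) implies convergence once the single value $\lambda=1$ is also excluded.

The example rests on a linear functional $\ell$ and a weak seminorm $[\,\cdot\,]$ satisfying $\ell(w)^2\le16|w|[w]$. On the unit vectors for which this inequality is sharp up to a fixed factor, $\ell$ takes arbitrarily small values, but its *sign* is uniformly continuous. We build this sign into the norm. A skew term, which contributes nothing in the Hilbert norm, then becomes accretive in the directions where this is needed. The skew term is modelled on Rockafellar's operator of a saddle function [14]. Adding a small mixed term to a norm to exploit a skew operator is a device familiar from hypocoercivity [16].

## 2. Preliminaries

We denote by $J$ the normalized duality mapping of a smooth space, and by $\mu_n$ a Banach limit. The first two lemmas collect known results.

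**Lemma 2.1** ([7, Lemmas 2.3 and 2.4]). *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, let $\{x_n\}$ be bounded, and let $K\subset E$ be nonempty, closed and convex. Then $v\mapsto\mu_n\|x_n-v\|^2$ has exactly one minimizer on $K$. A point $y\in K$ is this minimizer if and only if $\mu_n\langle v-y,J(x_n-y)\rangle\le0$ for all $v\in K$.*

**Lemma 2.2.** *Let $E$ be uniformly convex, $K\subset E$ bounded, closed and convex, and $T:K\to E$ nonexpansive.*

(i) (Bruck [3]) *There is a continuous strictly increasing function $\gamma$ with $\gamma(0)=0$ such that, for $x,y\in K$ and $\theta\in[0,1]$,*
$$\gamma\big(\|T(\theta x+(1-\theta)y)-\theta Tx-(1-\theta)Ty\|\big)\le\|x-y\|-\|Tx-Ty\|.$$

(ii) (Browder [2]) *If $\inf_{x\in K}\|x-Tx\|=0$, then $F(T)\ne\emptyset$.*

(iii) (Gatica and Kirk [5]) *If $K$ is the closed unit ball and $T$ is a contraction satisfying (1.2), then $F(T)\neq\emptyset$.*

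In a Hilbert space we write $|\cdot|$ for the norm. If $K$ is nonempty, closed and convex, with nearest point projection $P_K$, then $\operatorname{dist}(\cdot,K)^2$ is convex and has the Lipschitz gradient $2(I-P_K)$.

**Lemma 2.3.** *Let $W$ be an even function on a Hilbert space, with $W(0)=0$, whose gradient is Lipschitz and strongly monotone. For every $\rho>0$, the set $\{W\le\rho^2\}$ is the unit ball of an equivalent norm $N$ whose moduli of convexity and smoothness are of power type 2.*

*Proof.* The function $W$ is convex and comparable to $|\cdot|^2$. So $N$ is an equivalent norm with unit sphere $\{W=\rho^2\}$.

If $m$ is the midpoint of points $z,z'$ of this sphere, strong convexity gives $\rho^2-W(m)\ge c|z-z'|^2$. Since $W$ is Lipschitz on bounded sets, it follows that $1-N(m)\ge c'N(z-z')^2$.

For smoothness, let $N(z)=1$ and put $n=\nabla W(z)/\langle\nabla W(z),z\rangle$. The denominator is at least $\rho^2$, so $n$ is bounded independently of $z$. Given $M>0$, put
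$$b=1+\langle n,v\rangle+M|v|^2,\qquad d=(z+v)/b-z,$$
where $v$ is so small that $M|v|\le1$ and $\frac12\le b\le2$. Then $\langle n,d\rangle=-M|v|^2/b$, and $|d|\le K|v|$ with $K$ independent of $M$ and $z$. Hence
$$W(z+d)\le\rho^2-\tfrac12\rho^2M|v|^2+K'|v|^2\le\rho^2$$
for a sufficiently large $M$. Thus $N(z+v)\le b$. Applying this also to $-v$ gives $N(z+v)+N(z-v)\le2+2M|v|^2$. ∎

From now on, $H$ is a real Hilbert space with orthonormal basis $e,e_0,e_1,\dots$. For $w\in H$, put $w_j=\langle w,e_j\rangle$, $r(w)=\langle w,e\rangle$, and
$$a=\sum_{j\ge0}2^{-j}e_j,\qquad \ell(w)=\langle a,w\rangle,\qquad Dw=\sum_{j\ge0}16^{-j}w_je_j,\qquad [w]=\langle Dw,w\rangle^{1/2}.$$
Then $|Dw|\le[w]\le|w|$, and

$$\ell(w)^2\le16\,|w|\,[w]. \tag{2.1}$$

To see (2.1), assume $[w]>0$ and put $c_j=2^j([w]/|w|)^{1/2}$. The bound $|w_j|\le\min\{|w|,4^j[w]\}$ gives
$$2^{-j}|w_j|\le(|w|[w])^{1/2}\min\{c_j,c_j^{-1}\},$$
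and these minima have sum at most $4$.

The next lemma is the key to the construction. It is essential that the bound $|\varphi(w)|\le|w|$ does not depend on $\vartheta$.

**Lemma 2.4.** *For each $\vartheta\in(0,1)$ there are a constant $K$ and an odd, positively homogeneous function $\varphi:H\to\mathbb R$, of class $C^1$ off the origin, with $|\varphi(w)|\le|w|$ and with the following properties on the unit sphere:*

(i) *$\varphi(w)=\operatorname{sgn}\ell(w)$ whenever $|\ell(w)|>\vartheta[w]^{1/2}$;*

(ii) *$\nabla\varphi$ is Lipschitz, $|\nabla\varphi(w)|\le K$, and $[\nabla\varphi(w)]\le K[w]$.*

*Proof.* For $n\ge0$, consider the closed convex set
$$S_n=\{w:|w|\le1,\ [w]\le4^{-n},\ \ell(w)\ge\vartheta2^{-n-1}\},$$
which contains $e_n$. A unit vector with $\ell(w)>\vartheta[w]^{1/2}$ belongs to $S_n$ when $4^{-n-1}<[w]\le4^{-n}$.

Put $d=\vartheta^2/512$. If $v\in S_n$, $[w]\le4^{-n}$ and $|v-w|\le d$, then (2.1) gives $|\ell(v-w)|\le\vartheta2^{-n-2}$. Hence

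$$\ell(w)\ge\vartheta2^{-n-2}. \tag{2.2}$$

This has two consequences:

$$\operatorname{dist}(S_n,-S_m)\ge d\quad\text{for all }n,m; \tag{2.3}$$

$$\operatorname{dist}(w,S_n)\le d\ \Longrightarrow\ [w]\ge d\,4^{-n}. \tag{2.4}$$

For (2.3), we may assume $n\le m$. Points of $-S_m$ then satisfy $[w]\le4^{-n}$ but violate (2.2). For (2.4), we may assume $[w]\le4^{-n}$ and combine (2.2) with $\ell(w)^2\le32[w]$.

By (2.4), $\operatorname{dist}(S_n,S_m)<d$ forces $|n-m|\le\log_4(1/d)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[d^2/16,\infty)$. Define
$$b(w)=\sum_{n\ge0}\chi\big(\operatorname{dist}(w,S_n)^2\big),\qquad \psi(w)=\chi(b(-w))-\chi(b(w)).$$
On any open ball of radius $d/4$, at most $1+\log_4(1/d)$ summands are not identically zero. The gradient of the $n$-th summand is $2\chi'(|v|^2)v$, where $v=w-P_{S_n}w$. These gradients are uniformly bounded and uniformly Lipschitz. Where one of them is nonzero, (2.4) gives
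$$[v]\le[w]+4^{-n}\le(1+1/d)[w].$$
Consequently $\nabla\psi$ is bounded and Lipschitz, and $[\nabla\psi(w)]\le K'[w]$.

Moreover, $\psi$ is odd and $|\psi|\le1$. On $S_n$ we have $b(w)\ge1$, and $b(-w)=0$ by (2.3), so $\psi(w)=1$.

Finally, put $\varphi(w)=|w|\psi(w/|w|)$ and $\varphi(0)=0$. Then (i) holds. Property (ii) follows from
$$\nabla\varphi(w)=\nabla\psi(w)+\big(\psi(w)-\langle\nabla\psi(w),w\rangle\big)w\qquad(|w|=1).\qquad∎$$

We also fix a curve. Take a smooth $\zeta\ge0$, supported in $(\frac12,2)$, with $\sum_{j\in\mathbb Z}\zeta(2^js)=1$ for $s>0$. Put
$$p(s)=\sum_{j\ge0}2^js\,\zeta(2^js)\,e_j\qquad(s>0).$$
At most two terms are nonzero, and their indices satisfy $s/2<2^{-j}<2s$. Thus $|p(s)|\le2$, the function $sp'(s)$ is bounded, and $p(s)\rightharpoonup0$ as $s\to0$. Also,

$$\ell(p(s))=s,\qquad |p(s)|\ge\tfrac13\qquad(0<s\le1). \tag{2.5}$$

## 3. Main results

We begin with the positive result. Its proof is the asymptotic center argument of [7, 13, 15], applied to a rescaled sequence. For earlier local convergence theorems, under different hypotheses, see Bruck, Kirk and Reich [4].

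**Theorem 3.1.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $T:C\to E$ be nonexpansive with $F(T)\ne\emptyset$. Suppose that each fixed point has a neighborhood in $C$ at every point of which $T$ is weakly inward. If $f\in\Sigma_C$ and (1.1) is solvable for all $t\in(0,1)$, then $x_t$ converges strongly, as $t\to0$, to the unique $y\in F(T)$ satisfying*

$$\langle y-f(y),J(y-z)\rangle\le0\qquad(z\in F(T)). \tag{3.1}$$

*Proof.* Let $k<1$ be a Lipschitz constant of $f$. For $z\in F(T)$, (1.1) and nonexpansiveness give $\langle x_t-f(x_t),J(x_t-z)\rangle\le0$. Therefore

$$(1-k)\|x_t-z\|^2\le\langle f(z)-z,J(x_t-z)\rangle. \tag{3.2}$$

So $\{x_t\}$ is bounded, $x_t-Tx_t\to0$, and each strong cluster point is a fixed point satisfying (3.1). Adding the inequalities for two solutions of (3.1) shows that they coincide. It remains to find a convergent subsequence of $x_n=x_{t_n}$ whenever $t_n\to0$.

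The set $F(T)$ is closed and convex. Let $y$ minimize $m(v)=\mu_n\|x_n-v\|^2$ on it. For $\theta\in(0,1)$, put $y_n=y+\theta(x_n-y)$. Lemma 2.2(i) gives $y_n-Ty_n\to0$. Let $y'$ be the minimizer on $C$ of
$$m_\theta(v)=\mu_n\|y_n-v\|^2=\theta^2m\big(y+(v-y)/\theta\big).$$
Then $\|y'-y\|\le m_\theta(y')^{1/2}+m_\theta(y)^{1/2}\le2\theta m(y)^{1/2}$. We can therefore fix $\theta$ so small that $T$ is weakly inward at $y'$.

The criterion in Lemma 2.1 shows that $y'$ also minimizes $m_\theta$ on the closure of $I_C(y')$. Since $m_\theta(Ty')\le m_\theta(y')$, uniqueness gives $Ty'=y'$.

The point $v=y+(y'-y)/\theta$ satisfies $m(v)\le m(y)$. By convexity, $m(y')\le m(y)$, and hence $y'=y$. Lemma 2.1, applied to $\{y_n\}$ and $C$, now yields
$$\mu_n\langle f(y)-y,J(x_n-y)\rangle\le0.$$
By (3.2), $m(y)=0$. So a subsequence of $\{x_n\}$ converges to $y$. ∎

**Corollary 3.1.** *Let $E$ be as in Theorem 3.1, with closed unit ball $B$. Let $T:B\to E$ be nonexpansive, with $Tx\ne\lambda x$ for $\|x\|=1$ and $\lambda\ge1$. Then $x_t=(1-t)Tx_t$ is solvable for all $t\in(0,1)$, and $x_t$ converges strongly to a fixed point as $t\to0$.*

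*Proof.* The curve exists by Lemma 2.2(iii), and $F(T)\ne\emptyset$ by Lemma 2.2(ii). All fixed points lie in the interior of $B$, where inwardness is automatic. ∎

We turn to the counterexample. First we construct an accretive operator on a convex body, with the anchor outside the body.

**Theorem 3.2.** *For $\delta>0$, put*
$$U=\{x\in H:|x|\le3,\ |r(x)|\le\delta^2\},\qquad \sigma(s)=\tfrac12\delta^2\sin(\log s),\qquad q(s)=p(s)+\sigma(s)e.$$
*For all sufficiently small $\delta$, there are a norm $\|\cdot\|$ on $H$, a point $u\in H$, a $C^1$ mapping $A:H\to H$ and a constant $c>0$ with the following properties.*

(i) *$\big|\|w\|^2-|w|^2\big|\le2\delta|w|^2$. The duality mapping $J=\nabla\frac12\|\cdot\|^2$ differs from the identity by a $\frac12$-Lipschitz mapping.*

(ii) *The derivative $A'$ is bounded on $U$, the zero set of $A$ in $U$ is $U\cap\mathbb Re$, and*
$$\langle A'(x)w,Jw\rangle\ge c|A'(x)w|^2\qquad(x\in U,\ w\in H).$$

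(iii) *For $0<s\le1$, we have $q(s)\in\frac34U$ and $A(q(s))=s^4(u-q(s))$.*

*Proof.* We shall choose constants $\kappa,\vartheta,\Lambda,\delta$, in this order. The last choice will ensure $\delta\le\frac14$ and $\Lambda\delta^2\le\frac1{64}$.

**Step 1: the operator.** Put
$$P(x)=Dx+[x]^2\big(\tfrac1{64}x+\Lambda r(x)e\big),\qquad V(s)=P(q(s))+s^4q(s).$$
The properties of $p$ show that $q$ and $sq'$ are bounded, that $|Dq|+[q]^2=O(s^4)$, and that $|Dq'|=O(s^3)$. Also, $\Lambda\sigma$ and $\Lambda s\sigma'$ are bounded by $1$. Hence there is a constant $\kappa\ge1$, independent of $\Lambda$ and $\delta$, such that

$$|V(s)|\le2\kappa s^4,\qquad |V'(s)|\le2\kappa s^3\qquad(s>0). \tag{3.3}$$

Writing $s=\max\{\ell(x),0\}$, define
$$S(x)=s^4e-4s^3\big(r(x)-\sigma(s)\big)a,\qquad A(x)=P(x)-V(s)+\frac\kappa\delta S(x),\qquad u=\frac\kappa\delta e.$$
Here $S(x)$ and $V(s)$ are taken to be zero when $s=0$. Their derivatives also vanish there, so $A$ is $C^1$.

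For $0<s\le1$, (2.5) gives $\ell(q(s))=s$, and hence $S(q(s))=s^4e$. This proves the identity in (iii). The inclusion in (iii) follows from $|q(s)|\le2+\delta^2/2$ and $|\sigma|\le\delta^2/2$.

**Step 2: the norm.** Take $\vartheta=2^{-21}/\kappa$, and let $\varphi$ and $K$ be given by Lemma 2.4. The function $\Phi(w)=r(w)\varphi(w)$ is even and homogeneous of degree two, with $|\Phi(w)|\le|w|^2$. Its gradient
$$\nabla\Phi(w)=\varphi(w)e+r(w)\nabla\varphi(w)$$
is positively homogeneous, and is bounded and Lipschitz on the unit sphere. It is therefore Lipschitz on $H$, with $\nabla\Phi(0)=0$. For small $\delta$, the function
$$\|w\|^2=|w|^2+2\delta\Phi(w)$$
is strongly convex. It defines a norm satisfying (i), with $J=I+\delta\nabla\Phi$.

**Step 3: the estimates.** Fix $x\in U$ and $|w|=1$. Put
$$\eta=\ell(w),\qquad G=([x]^2+[w]^2)^{1/2}.$$
By (2.1) and Lemma 2.4,

$$s^2\le48[x],\qquad s\le7G^{1/2},\qquad|\eta|\le4G^{1/2},\qquad|\ell(\nabla\varphi(w))|\le4KG^{1/2}. \tag{3.4}$$

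First,
$$P'(x)w=Dw+[x]^2\big(\tfrac1{64}w+\Lambda r(w)e\big)+2\langle Dx,w\rangle\big(\tfrac1{64}x+\Lambda r(x)e\big).$$
The last term has norm at most $\frac18[x][w]\le\frac12[w]^2+\frac1{128}[x]^2$. The last two terms together have norm at most $(1+\Lambda)G^2$. Furthermore, $|\langle Dw,\nabla\Phi(w)\rangle|\le K[w]^2$. Thus

$$\langle P'(x)w,Jw\rangle\ge\tfrac1{128}G^2+\Lambda[x]^2r(w)^2-K_1\delta(1+\Lambda)G^2. \tag{3.5}$$

Here and below, $K_1,K_2,K_3$ do not depend on $\Lambda$ or $\delta$.

If $s=0$, the other terms of $A'(x)$ vanish, so suppose $s>0$. By (3.3) and $|Jw|\le2$,

$$-\langle\eta V'(s),Jw\rangle\ge-4\kappa s^3|\eta|. \tag{3.6}$$

Next,
$$S'(x)w=4s^3\big(\eta e-r(w)a\big)+\omega s^2\eta\,a,$$
where $\omega=4s\sigma'(s)-12(r(x)-\sigma(s))$ satisfies $|\omega|\le20\delta^2$. The vector $\eta e-r(w)a$ is orthogonal to $w$. Therefore
$$
\begin{aligned}
\frac\kappa\delta\langle S'(x)w,Jw\rangle={}&4\kappa s^3\eta\,\varphi(w)\\
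&+4\kappa s^3r(w)\big(\eta\,r(\nabla\varphi(w))-r(w)\ell(\nabla\varphi(w))\big)\\
&+\frac\kappa\delta\,\omega s^2\eta\big(\eta+\delta r(w)\ell(\nabla\varphi(w))\big).
\end{aligned}
$$
Applying (3.4) to the last two lines gives

$$\frac\kappa\delta\langle S'(x)w,Jw\rangle\ge4\kappa s^3\eta\,\varphi(w)-K_2G[x]\,|r(w)|-K_3\delta G^2. \tag{3.7}$$

**Step 4: proof of (ii).** The right side of (3.6) and the first term of (3.7) add up to
$$4\kappa s^3\big(\eta\varphi(w)-|\eta|\big).$$
If $|\eta|>\vartheta[w]^{1/2}$, this is zero by Lemma 2.4(i). Otherwise it is at least $-8\kappa\cdot7^3\vartheta G^2\ge-G^2/512$.

Take $\Lambda=128K_2^2$, so that
$$K_2G[x]\,|r(w)|\le\tfrac1{512}G^2+\Lambda[x]^2r(w)^2.$$
Finally, take $\delta$ so small that the earlier requirements hold and $\delta(K_1(1+\Lambda)+K_3)\le1/512$. Adding (3.5)–(3.7), we obtain

$$\langle A'(x)w,Jw\rangle\ge G^2/512. \tag{3.8}$$

The formulas for the derivatives, together with (3.4) and $G\le4$, also give $|A'(x)w|\le K_\delta G$. So $A'$ is bounded on $U$, and the inequality in (ii) follows from (3.8) by homogeneity.

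Clearly $A$ vanishes on $\mathbb Re$. Integrating (3.8) from $0$ to $x\in U$ gives $\langle Ax,Jx\rangle\ge[x]^2/512$, so there are no other zeros in $U$. ∎

We now add one dimension. This allows the domain to be a ball centered at the anchor, and gives the main theorem.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$, there is a space $E=(\ell^2,\|\cdot\|_E)$ with*
$$(1-\varepsilon)|x|\le\|x\|_E\le(1+\varepsilon)|x|,$$
*whose moduli of convexity and smoothness are of power type 2, and there is a nonexpansive mapping $T$ of its closed unit ball $B$ into $E$, with the following properties.*

(i) *$T$ satisfies (1.2), and $F(T)$ is a nondegenerate line segment.*

(ii) *The equation $x_t=(1-t)Tx_t$ has a solution for every $t\in(0,1)$, and $\sup_t\|x_t\|_E<1$.*

(iii) *There is $d>0$ such that $\liminf_{t\to0}\|x_t-v\|_E\ge d$ for every $v\in E$.*

(iv) *The weak cluster points of $x_t$, as $t\to0$, form a nondegenerate line segment.*

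*Proof.* Fix a small $\alpha\in(0,\frac14)$ and apply Theorem 3.2 with $\delta\le\alpha$. Let
$$g(x)=\max\{|x|/3,\ |r(x)|/\delta^2\}$$
be the gauge of $U$, and put $h=\alpha\delta^2/100$. We identify $H\times\mathbb R$ with $\ell^2$ through the Hilbert norm $(|x|^2+h^2\tau^2)^{1/2}$, and we put
$$\|(x,\tau)\|_0^2=\|x\|^2+h^2\tau^2.$$
Let $L$ be a large number, chosen after all these data. Put
$$o=(u,L),\qquad \nu=\frac2{L-2}.$$
We construct the example on a ball centered at $o$, and normalize at the end.

**Step 1: the curve and the mapping.** For $0<\tau\le2$, put
$$y_\tau=q(s_\tau),\qquad\text{where }\ s_\tau^4=\frac{\tau}{\nu(L-\tau)}\in(0,1].$$
For $\tau\ge2$, put
$$y_\tau=q(1)+\frac{\tau-2}{L-2}\big(u-q(1)\big).$$
On $[1,\infty)$ this curve has a Lipschitz constant independent of $L\ge4$.

Define
$$R(\tau)=\max\{1,\tfrac9{10}+\tfrac\tau{20}\},\qquad \beta(\tau)=\min\{1,\max\{0,\tau-1\}\}.$$
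For large $L$, we have $y_\tau/R(\tau)\in U$ for all $\tau>0$. Let $Z(\tau)=0$ for $\tau\le2$, and
$$Z(\tau)=\tfrac\tau2\big(u-q(1)\big)-A\big(y_\tau/R(\tau)\big)\qquad(\tau\ge2).$$
By Theorem 3.2(iii), the two definitions agree at $\tau=2$. The function $Z$ also has a Lipschitz constant independent of $L$.

On the convex set $\Omega=\{(x,\tau):g(x)\le\frac9{10}+\frac\tau{20}\}$, define
$$\widehat A(x,\tau)=A\big(x/R(\tau)\big)+\beta(\tau)^2(x-y_\tau)+Z(\tau),$$
$$T_0(x,\tau)=\big(x-\nu\widehat A(x,\tau),\,0\big).$$
The middle term of $\widehat A$ is understood to be zero for $\tau\le1$.

For $0<\tau<L$, we have
$$\nu\widehat A(y_\tau,\tau)=\frac{\tau}{L-\tau}(u-y_\tau).$$
This follows from Theorem 3.2(iii) when $\tau\le2$, and from the definition of $Z$ when $\tau\ge2$. Consequently $z_t=(y_{tL},tL)$ satisfies

$$z_t=to+(1-t)T_0z_t\qquad(0<t<1). \tag{3.9}$$

**Step 2: for large $L$, $T_0$ is nonexpansive on $\Omega$ for $\|\cdot\|_0$.** Traverse a segment in $\Omega$ with constant velocity $(w,\dot\tau)$. Along it, $\widehat A$ is continuous and piecewise $C^1$. With $\xi=x/R(\tau)\in U$, its derivative is
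$$Y=v+\beta^2w+\dot\tau\,b,$$
where
$$v=A'(\xi)\dot\xi,\qquad b=2\beta\beta'(x-y_\tau)-\beta^2y_\tau'+Z'.$$

All constants in this step are independent of $L$. We have $|b|\le K\beta$. Indeed, $\beta'\ne0$ only for $1<\tau<2$, where $x\in U$, and $Z'\neq0$ only where $\beta=1$.

Since $R\dot\xi=w-R'\dot\tau\xi$, we have $|Jw-J(R\dot\xi)|\le|\dot\tau|$. Theorem 3.2(ii) and $R\ge1$ then give
$$
\begin{aligned}
\langle Y,Jw\rangle&\ge c|v|^2-|v||\dot\tau|+\tfrac12\beta^2|w|^2-2K\beta|w||\dot\tau|\\
&\ge c'\big(|v|^2+\beta^2|w|^2\big)-K'\dot\tau^2.
\end{aligned}
$$
Also, $|Y|^2\le K''(|v|^2+\beta^2|w|^2+\dot\tau^2)$. Since $J$ is $2$-Lipschitz and $\nu\to0$ as $L\to\infty$, we obtain for large $L$
$$\|w-\nu Y\|^2\le\|w\|^2-2\nu\langle Y,Jw\rangle+2\nu^2|Y|^2\le\|w\|^2+h^2\dot\tau^2.$$
Integration along the segment proves the claim.

**Step 3: a ball inside $\Omega$.** Put
$$\rho=(1+\alpha)hL,\qquad \Gamma=\{(x,\tau):g(x)\le\tfrac45+\tfrac\tau{20}\},\qquad\Gamma_0=(\Gamma-o)\cap(o-\Gamma).$$
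Assume $hL\ge|u|$. If $\|(x,\tau)-o\|_0\le\rho$ and $\tau\ge\alpha L$, then $|x|\le5hL$. Hence $g(x)\le5hL/\delta^2=\alpha L/20$, and $(x,\tau)\in\Gamma$. By symmetry,

$$\|(x,\tau)\|_0\le\rho\ \text{ and }\ |\tau|\le(1-\alpha)L\quad\Longrightarrow\quad(x,\tau)\in\Gamma_0. \tag{3.10}$$

We fix $L$ so large that, in addition, the convex set
$$\Pi=o+\{z\in\Gamma_0:\|z\|_0\le(1+\tfrac\alpha2)hL\}$$
contains $\frac34U\times[0,2]$. This is possible because $\frac34U\times[0,2]\subset\Gamma$, while $U$ and $u$ do not depend on $L$. Since $o\in\Pi$, convexity gives $z_t\in\Pi$ for all $t\in(0,1)$.

Using the Hilbert distance, define
$$W(z)=\|z\|_0^2+M\operatorname{dist}(z,\Gamma_0)^2,\qquad B_0=o+\{W\le\rho^2\}.$$
The function $g(x)-\tau/20$ is Lipschitz. So $B_0\subset\Omega$ when $M$ is large enough, and we fix such an $M$.

Let $\|\cdot\|_E$ be the norm for which $B_0$ is the closed ball of radius $\rho$ about $o$. By Lemma 2.3, its moduli are of power type 2. From $W\ge\|\cdot\|_0^2$ and (3.10), we get

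$$\|z\|_0\le\|z\|_E\le\frac{1+\alpha}{1-\alpha}\|z\|_0,\qquad \|(x,0)\|_E=\|x\|. \tag{3.11}$$

For small $\alpha$, this norm is as close to the Hilbert norm as required. Since $T_0$ takes its values in $H\times\{0\}$, Step 2 and (3.11) show that $T_0$ is nonexpansive on $B_0$ for $\|\cdot\|_E$.

**Step 4: conclusion.** Put
$$Tx=\rho^{-1}\big(T_0(o+\rho x)-o\big)\quad(x\in B),\qquad x_t=\rho^{-1}(z_t-o).$$
By (3.9), $x_t=(1-t)Tx_t$. On $\Pi-o$, we have $W\le(1+\alpha/2)^2h^2L^2<\rho^2$. Thus $\Pi$ lies inside $B_0$ at a positive distance from its boundary, which proves (ii).

Suppose $Tx=\lambda x$ with $\lambda>1$. Then $x$ is a fixed point of the contraction $T/\lambda$. Hence $x=x_{1-1/\lambda}$ and $\|x\|_E<1$, so (1.2) holds. By Theorem 3.2(ii), the fixed points of $T_0$ in $B_0$ form the set $B_0\cap(\mathbb Re\times\{0\})$. This set contains the interior point $(0,0)$ of $B_0$, which proves (i).

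For small $t$, we have $z_t=(p(s)+\sigma(s)e,\ tL)$, where $s=s_{tL}$ tends continuously to zero. Property (iii) follows from $p(s)\rightharpoonup0$ and $|p(s)|\ge\frac13$. The weak cluster points of $z_t$ are exactly the points $(\theta e,0)$ with $|\theta|\le\delta^2/2$. This proves (iv). ∎

The divergence does not depend on taking $f$ constant, and it passes to the explicit scheme.

**Corollary 3.2.** *Let $E$, $B$, $T$ and $x_t$ be as in Theorem 3.3. There are $\eta>0$ and $n_0\ge2$ such that the following holds for every $f\in\Sigma_B$ with $\sup_B\|f\|_E\le\eta$.*

(i) *Equation (1.1) is solvable in $B$ for all $t\in(0,1)$. Its solutions have no weak limit and no strong cluster point as $t\to0$.*

(ii) *Let $\lambda_n=(n+n_0)^{-1/2}$ and $\|v_0-x_{\lambda_0}\|_E\le2\eta$. Then the iteration*
$$v_{n+1}=\lambda_nf(v_n)+(1-\lambda_n)Tv_n$$
*is well defined, with $v_n,Tv_n\in B$ for all $n$. It has no weak limit and no strongly convergent subsequence.*

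*Proof.* We omit the subscript $E$. Decrease $d$ so that $\|x_t\|\le1-d$ and some two weak cluster points of $x_t$ are at distance at least $d$. Put $\eta=d/5$.

A curve staying within $2\eta$ of $x_t$ has no strong cluster point, by Theorem 3.3(iii). It has no weak limit either, since such a limit would be within $2\eta$ of both weak cluster points.

The contraction $tf+(1-t)T$ maps the closed ball of radius $\eta$ about $x_t$ into itself. This proves (i).

For (ii), put $K=\sup_B\|T\|$. Subtracting the equations for $x_t$ and $x_{t'}$ gives

$$\|x_t-x_{t'}\|\le K|t-t'|/t. \tag{3.12}$$

Choose $n_0$ so that $\lambda_0\le\eta$ and $K(\lambda_n-\lambda_{n+1})\le\eta\lambda_n^2$ for all $n$. Suppose $\|v_n-x_{\lambda_n}\|\le2\eta$. Then $v_n\in B$ and
$$\|Tv_n\|\le\frac{1-5\eta}{1-\eta}+2\eta<1.$$
Moreover,
$$\|v_{n+1}-x_{\lambda_{n+1}}\|\le\lambda_n\eta+(1-\lambda_n)2\eta+\lambda_n\eta=2\eta.$$
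By induction these bounds hold for all $n$. By (3.12), the sequence $\{x_{\lambda_n}\}$ has the same weak cluster points as the whole curve. The argument above therefore applies to $\{v_n\}$. ∎

**Remark 3.1.** (1) With $C=B$ and $f=0$, the example satisfies every hypothesis of [7, Theorem 3.1] except weak inwardness. By Corollary 3.1, the fixed points on its unit sphere are unavoidable.

(2) The sequence $\{\lambda_n\}$ in Corollary 3.2 satisfies conditions (C1)–(C3) of [7, Theorem 3.3]. Since $Tv_n\in B$, replacing $T$ by $QT$ leaves the divergent sequence unchanged, whichever retraction $Q$ of $E$ onto $B$ is used. This does not conflict with [7] or [9], where $Q$ is assumed to be nonexpansive.

(3) Replacing $T$ by $(1-\theta)I+\theta T$, with $0<\theta<1$, only reparametrizes the curve $x_t$. So we may also require $T(B)\subset(1+\varepsilon)B$ in Theorem 3.3. In contrast, Rothe's condition $T(\partial B)\subset B$ implies weak inwardness, and hence convergence.

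(4) The norm is constructed together with the mapping. Theorem 3.3 makes no assertion about the usual norms of $L^p$.
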